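# Towards Understanding the Reach of Sampling Noise: The Order of the Examples Can Steer SGD Anywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where plain stochastic gradient descent (SGD) can go when the choice of the next example is its only freedom. The model is a two-layer softplus network of any width, with cross-entropy loss, unit-norm inputs and fixed output weights of both signs. For every step size, some order of the examples leads from any initialization to any neighbourhood of any target, if and only if the output weights are distinct and no hyperplane weakly separates the data. In input dimension $d$, a set of $d+2$ examples can thus control arbitrarily many parameters. It follows that randomly sampled SGD, projected onto a slowly growing ball, almost surely comes arbitrarily close to the globally optimal loss. No over-parameterization, momentum or injected noise is needed. For small step sizes and almost every initialization, the steering result also holds when both layers are trained.

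## 1 Introduction

Proofs that training finds a global optimum usually need a very wide network, linearly separable data, or noise in every direction of parameter space. The noise of SGD is far more limited. On $n$ examples it offers $n$ moves at each point, and none of them can be taken backwards.

**Motivation.** Qi, Gong and Li [1] bound the fitting error at an input by the squared gradient norm at that input, divided by the least eigenvalue of a *structural matrix*. If these matrices are nonsingular, some example has a nonzero gradient wherever the data are not fitted. They infer that SGD approaches the global optimum. A step is missing: standard guarantees control the norm of the average gradient, whereas their bound needs the average of the norms. An algorithm that cannot stand still may nevertheless be confined to a bad region. We ask whether the per-example gradients of a standard network can always lead it out.

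**Contribution.**

1. We characterize exactly when the order of the examples can steer a two-layer softplus network between arbitrary parameters (Theorem 1). The result holds at every width and every step size.
2. We deduce global optimization by sampling noise alone (Theorem 2). If the infimum of the loss is zero, unmodified SGD converges to it with positive probability from every initialization. With a norm constraint, the best iterate approaches the infimum almost surely, whatever its value.
3. We extend steering to networks with both layers trained (Theorem 3). A wide network can therefore be taught any continuous function by ordering $d+2$ fixed examples.

These results concern what SGD can reach. They do not give an efficient algorithm.

**Organization.** Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 contains the theorems and proofs, and Section 5 concludes.

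## 2 Related Work

Kernel and mean-field analyses obtain global convergence from large width [2, 3]. A recent analysis beyond the lazy regime uses both width and Gaussian noise [4]. Brutzkus et al. [5] allow any width, for leaky ReLU networks with fixed output weights, but require linearly separable data. We treat the complementary data sets. For squared loss, suboptimal local minima can occur at arbitrarily large widths, including with softplus [6].

Global analyses of SGD on general landscapes assume that the noise is rich. Wojtowytsch [7] assumes that it can jump directly into a region of low loss. Azizian et al. [8] assume a positive definite covariance and finite transition costs between all critical components. Sampling noise has rank at most $n-1$, and Shirokoff and Zaleski [9] exhibit finite sums whose absorbing sets miss the global minimum. We prove reachability instead of assuming it.

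Shumailov et al. [10] showed experimentally that reordering clean data can damage a model or implant a backdoor. Iterative machine teaching [11] selects examples to guide a linear learner. We know of no earlier proof that order alone reaches arbitrary parameters of a nonlinear network with more parameters than examples.

Three ideas below are borrowed.

- Separating units by the decay rates of their activations appears in Sontag and Sussmann [12]. Their recurrent networks have unrestricted inputs, whereas we have finitely many one-way moves.
- The perturbation argument ending Theorem 3 follows Sussmann [13].
- The potential in Theorem 2(a) adapts the normalized margin of Lyu and Li [14].

## 3 Preliminaries

### 3.1 Notation

1. The softplus function is $\sigma(z)=\log(1+e^z)$, and $|\cdot|$ is the Euclidean norm.
2. Vectors *positively span* a space if their nonnegative combinations fill it.
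3. Asymptotic notation refers to a scale $R\to\infty$. The constants $c,C>0$ are independent of $R$ and may change from line to line.

### 3.2 Lemmas

We use four standard facts.

**Lemma 1 (Softplus).** We have
$$\sigma(z)=z+\sigma(-z),\qquad \sigma'(z)=1-\sigma'(-z),\qquad \sigma''(z)=\sigma'(z)\sigma'(-z),$$
and $0<\sigma''\le\sigma'\le\min(1,\sigma)$. The functions $\log\sigma'$ and $\log\sigma''$ are 1-Lipschitz. As $z\to\infty$, $\sigma(-z)\sim\sigma'(-z)\sim e^{-z}$. Both $\max(z,0)$ and $z\sigma'(z)$ are within $\log 2$ of $\sigma(z)$.

**Lemma 2 (Positive spanning).** Vectors $g_1,\dots,g_n$ positively span $\mathbb R^N$ if and only if no $w\ne0$ has $\langle w,g_i\rangle\ge0$ for all $i$. This is an open condition. It implies that $\sum_i\gamma_ig_i=0$ for some $\gamma_i>0$.

**Lemma 3 (Consequences of Brouwer's theorem).**

(a) A continuous self-map of $\mathbb R^N$ at bounded distance from the identity is surjective.

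(b) Let $\Phi$ be $C^1$ on a neighbourhood of $t_0$, with surjective derivative at $t_0$. For some $\delta>0$, every continuous map within $\delta$ of $\Phi$ on that neighbourhood takes every value within $\delta$ of $\Phi(t_0)$.

**Lemma 4 (Chow–Rashevskii [15]).** Suppose smooth vector fields and their iterated brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many integral curves of these fields and their negatives.

### 3.3 Setting and Basics

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, no two parallel, with labels $y_i=\pm1$. Put $u_i=(x_i,1)$ and $e=(0,1)$ in $\mathbb R^{d+1}$. Then $|u_i|^2=2$, and $0<\langle u_i,u_k\rangle<2$ for $i\ne k$. The open convex cone
$$\mathcal C=\{w:\langle w,u_i\rangle>0\text{ for all }i\}$$
contains $e$ and every $u_i$.

The network and its losses are
$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle w_j,(x,1)\rangle),\qquad \ell_i=\sigma(-y_if_\theta(x_i)),\qquad L=\frac1n\sum_i\ell_i .$$
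Thus $\ell_i$ is the cross-entropy, the Fenchel–Young loss generated by the negative entropy. The *margin* of example $i$ is $y_if_\theta(x_i)$, and the *preactivations* are $z_{ij}=\langle w_j,u_i\rangle$.

Until Section 4.4, the output weights $a_j$ are fixed, nonzero and not all of one sign, and $\theta=(w_1,\dots,w_m)$. We call a neuron positive or negative according to the sign of $a_j$. The structural matrix of [1] is here the positive scalar
$$A_{x_i}=|\nabla_\theta f_\theta(x_i)|^2=2\sum_ja_j^2\sigma'(z_{ij})^2 .$$

For a step size $\eta>0$, the step $T_i\theta=\theta-\eta\nabla\ell_i(\theta)$ is
$$w_j\leftarrow w_j+\tau\,y_ia_j\sigma'(z_{ij})\,u_i,\qquad \tau=\eta\,\sigma'(-y_if_\theta(x_i))\in(0,\eta).\tag{1}$$
We call $\tau$ the *mass* of the step. An *order* is a finite sequence of examples, with repetitions allowed.

A *run of mass $t$* repeats one example until the accumulated mass is at least $t$. A *backward run* does the same with successive preimages under $T_i$, which exist by Lemma 3(a). Both terminate: otherwise the iterates would converge, and $\tau$ would have a positive limit.

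## 4 Main Results

### 4.1 Problem Formulation

Call SGD *controllable* if, from every initialization, every nonempty open set is reached by some order.

Nonsingular structural matrices do not even guarantee that an optimum is reachable. Take $f(x)=b+xG(w)$ with the two examples $(x,y)=\pm(1,1)$, so that $A_x\ge1$. Both examples move $w$ along $\nabla G$. For small $\eta$, no order leaves a small ball around a nondegenerate local maximum of $G$. If $G<0$ on that ball, one example is always misclassified, even if $\sup G=\infty$. A positive result must therefore use the architecture and the data.

**Definition 1 (Overlap Condition).** No $w\ne0$ satisfies $y_i\langle w,u_i\rangle\ge0$ for all $i$.

By Lemma 2, this says that the vectors $y_iu_i$ positively span $\mathbb R^{d+1}$. When it holds, we fix $\gamma_i>0$ with
$$\sum_i\gamma_iy_iu_i=0 .$$
Both labels then occur, and we fix one example of each, written $u_+$ and $u_-$. The condition can hold with $n=d+2$: take inputs in general position, and label them by the signs in the linear dependence among the $u_i$.

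### 4.2 The Steering Mechanism

**Theorem 1.** *For every width $m$ and every $\eta>0$, SGD is controllable if and only if the Overlap Condition holds and $a_1,\dots,a_m$ are distinct.*

*In that case, for any $\theta_0$ and $\theta_*$ there is a $C$ such that, for all $0<\varepsilon\le1/2$, an order of length at most $\varepsilon^{-C}$ leads from $\theta_0$ to within $\varepsilon$ of $\theta_*$.*

The idea is to drive the network to a region where it is almost linear. There the examples can be balanced so that their linear effects cancel. Only exponentially small terms remain, and the largest of them moves a single neuron.

**Proof.** If $w\ne0$ violates the Overlap Condition, then $\langle w_1,w\rangle/a_1$ never decreases. If $a_j=a_k$, the set $\{w_j=w_k\}$ is invariant. Both conditions are therefore necessary. Assume from now on that they hold.

Let $S_+$ and $S_-$ be the sums of $a_j^2$ over the positive and the negative neurons. Replacing $(a,y)$ by $(-a,-y)$ does not change (1), so we may assume $S_+\ge S_-$. Put $r=(2S_+)^{-1/2}$.

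For $\xi\in\mathbb R^{d+1}$, call $\iota(\xi)=(a_1\xi,\dots,a_m\xi)$ a *shift*. By Lemma 1,
$$T_i\theta-\theta=\tau\,\iota(y_iu_i)-\tau\big(y_ia_j\sigma'(-z_{ij})u_i\big)_{j\le m}.\tag{2}$$
We call the components of the last term *tails*.

We work near points $R\omega$, where $\omega$ lies in the open convex set
$$\mathcal G=\{\omega\in\mathcal C^m:|\omega|<1\}.$$

- The pair $(i,j)$ is *dominant* at $\omega$ if $\langle\omega_j,u_i\rangle$ is strictly smaller than all other preactivations.
- Neuron $j$ is *exposed* at $\omega\in\mathcal G$ if, for each $i$, the pair $(i,j)$ is dominant at some point $\omega+\iota(\xi_i)\in\mathcal G$. This is an open condition.
- A polygonal path in $\mathcal G$ is *legal* if each segment is a shift, or moves one neuron that is exposed all along the segment. The reverse of a legal path is legal.

Write $E$ for any error of the form $\iota(O(1))+O(e^{-cR})$.

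**Step 1: SGD can follow legal paths.** *Suppose a legal path joins $\omega$ to $\omega'$, and every neuron is exposed somewhere on it. Let $\theta=R\omega+o(R)$ and $\theta'=R\omega'+o(R)$. Then an order of total mass at most $e^{CR}$ leads from $\theta$ to $\theta'+E$ within $R\mathcal G$.*

Given $b\in[0,\infty)^n$, proceed in rounds. In round $k$, repeat each example $i$ until the total mass spent on it is at least $kb_i$. Throughout round $k$ these masses are $kb_i+O(1)$, so the shifts in (2) add up to
$$\iota\Big(k\sum_ib_iy_iu_i+O(1)\Big).$$
We use two choices of $b$.

*Shifting.* Choose $b$ with $\sum_ib_iy_iu_i=\xi$, and perform $\lfloor R\rfloor$ rounds. Along a segment in $\mathcal G$, the tails are $O(e^{-cR})$ per unit mass. The displacement is therefore $R\iota(\xi)+E$.

*Hovering.* Suppose $(i,j)$ is dominant at a point of $\mathcal G$. On a small ball $N$ around it, $\langle\omega_j,u_i\rangle$ lies in $[g_0,g_1]$ and all other preactivations exceed $g_2$, where $0<g_0<g_1<g_2$. Start near the centre of $RN$ and take $b=\gamma$. The shifts then stay bounded.

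Let $\mu$ be the sum of $\tau\sigma'(-z_{ij})$ over the steps on example $i$. While the iterates remain in $RN$, its increments are $O(e^{-g_0R})$, and $\mu\ge cke^{-g_1R}$ after $k$ rounds. Stop when $\mu$ first reaches a prescribed $t\in[0,\delta R]$. This takes $O(Re^{g_1R})$ rounds, so all other tails add up to $O(Re^{-(g_2-g_1)R})$. For small $\delta$, these estimates show inductively that the iterates do remain in $RN$. Up to an error $E$, the effect is to move neuron $j$ by $-t\,y_ia_ju_i$ and no other neuron at all.

Now let $j$ be exposed at some point. For each $i$ in turn, shift by $\xi_i$, hover, and shift back. The vectors $-y_ia_ju_i$ positively span $\mathbb R^{d+1}$. Up to an error $E$, we can thus give neuron $j$ any displacement of norm at most $\delta'R$, with the same $\delta'>0$ throughout a neighbourhood of the point.

By compactness, a bounded number of these operations follows the whole path. The $o(R)$ difference between $\theta'-\theta$ and $R(\omega'-\omega)$ is supplied neuron by neuron, at a point where that neuron is exposed.

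**Step 2: legal paths exist.** Write $[v^+,v^-]$ for the point with $\omega_j=|a_j|v^+$ for positive neurons and $\omega_j=|a_j|v^-$ for negative ones. We call it *clustered*, with *sum* $v^++v^-$. Clustered points with the same sum differ by a shift.

*Any two clustered points of $\mathcal G$ with sums on the segment from $ru_+$ to $\frac r2u_-$ are joined by a legal path on which every neuron is exposed somewhere.*

Let $\Sigma$ lie on this segment. Then $\Sigma\in\mathcal C$, $S_\pm|\Sigma|^2\le1$, and $\langle\Sigma,v\rangle>0$ for all $v\in\mathcal C$. Let $J$ be one of the two sign classes, numbered $1,2,\dots$ by increasing $|a_j|$. Given offsets $D_l\ge0$, call $j$ *visible* if, for some $h_j>0$, it is the unique minimizer of $|a_l|(h_j+D_l)$ over $l\in J$.

Start from $D=0$. Suppose $D_1,\dots,D_{j-1}$ are positive, the remaining offsets vanish, and neurons $1,\dots,j-1$ are visible. A sufficiently small $h_j$ makes $j$ visible, because the $|a_l|$ are distinct. Raise $D_j$ so slightly that $h_1,\dots,h_j$ continue to work. At the end all of $J$ is visible, and each offset was raised while its neuron was visible.

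For small $\lambda>0$, consider the points
$$\omega_l=\lambda|a_l|(v+D_le)\quad(l\in J),\qquad \omega_l=|a_l|(\Sigma-\lambda v)\quad(l\notin J).$$
Changing $v$ is a shift. We use only $v=e$ and $v=h_j(-x_i,2)$, all of which lie in $\mathcal C$. If $S$ is the sum of $a_l^2$ over $l\notin J$, then
$$|\omega|^2=S|\Sigma|^2-2\lambda S\langle\Sigma,v\rangle+O(\lambda^2)<1 .$$
So these points lie in $\mathcal G$. Their least preactivation belongs to a neuron of $J$, since $\lambda$ is small. Moreover,
$$\langle(-x_i,2),u_k\rangle=2-\langle x_i,x_k\rangle\ge1,$$
with equality only for $k=i$. Hence $(i,j)$ is dominant at $v=h_j(-x_i,2)$, and visible neurons are exposed.

With $v=e$, raising the offsets is therefore a legal path from a clustered point of sum $\Sigma$ to a point where all of $J$ is exposed. There, move each $j\in J$ by $|a_j|\zeta$, and then lower the offsets in reverse. By openness, this is legal for all small $\zeta\in\mathbb R^{d+1}$. It ends at a clustered point of sum $\Sigma+\zeta$.

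Each sum on the segment is thus joined to all nearby sums, and the segment is connected. The loops with $\zeta=0$, one for each class, expose every neuron.

**Step 3: from $\theta_0$ to a clustered point.** A forward or backward step on example $i$ changes $z_{ij}$ by $\pm2\tau a_j\sigma'(\tilde z)$, where $\tilde z$ is its value at one end of the step. This change is bounded, and its sign is constant during a run.

The function $\Gamma(z)=z-e^{-z}$ has derivative $1/\sigma'(z)$. Since $\log\sigma'$ is Lipschitz, each step changes $\Gamma(z_{ij})$ by an amount between $c\tau$ and $C\tau$ in absolute value. Put $\rho=\langle u_+,u_-\rangle/2\in(0,1)$. For a run of mass $t=O(R)$ we obtain two facts.

- A preactivation pushed down from $O(1)$ stays above $-\log R-C$.
- A preactivation pushed up from at least $-\rho\log R-C$ exceeds $R^\rho$ after mass $O(R^\rho)$. Its neuron therefore moves by $|a_j|tu_i+o(R)$.

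From $\theta_0$, run the positive example with mass $rR$. This gives
$$\begin{aligned}w_j&=a_jrR\,u_++o(R)&&(a_j>0),\\ w_j&=-\delta_ju_++O(1),\quad 0\le\delta_j\le\tfrac12\log R&&(a_j<0).\end{aligned}\tag{3}$$
On the negative example, the negative neurons now have preactivations at least $-\rho\log R-C$. The positive neurons have preactivations at least $cR$, and keep them during a run of mass $sR$ if $s$ is small. Such a run on the negative example therefore leads to $R\omega(s)+o(R)$, where
$$\omega(s)=[\,ru_+-su_-,\ su_-\,].$$
Since $|\omega(s)|^2=1-4\rho rS_+s+O(s^2)$, this point lies in $\mathcal G$ for all small $s>0$. Fix a sufficiently small $s$. The sum of $\omega(s)$ is $ru_+$.

**Step 4: backwards from $\theta_*$.** Repeat Step 3 from $\theta_*$ with backward runs, exchanging the two examples and halving both masses. This reaches $R\omega''+o(R)$, where $\omega''\in\mathcal G$ is clustered with sum $\Sigma=\frac r2u_-$.

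For $\omega\in\mathcal G$, put $F(\omega)=\sum_ja_j\omega_j$. At $R\omega+o(R)$, the output on $x_i$ is $R\langle F(\omega),u_i\rangle+o(R)$. The point $[S_-\Sigma,S_+\Sigma]/(S_++S_-)$ lies in $\mathcal G$, has sum $\Sigma$, and has $F=0$.

Choose $I$ so that $\{u_i:i\in I\}$ is a basis. A shift by $\xi$ changes $F$ by $(S_++S_-)\xi$. A small shift therefore gives a clustered $\omega'\in\mathcal G$ with $y_i\langle F(\omega'),u_i\rangle>0$ for all $i\in I$. Near $R\omega'$, steps on examples in $I$ have mass $O(e^{-cR})$.

Write $\omega''-\omega'=\iota(\sum_ib_iy_iu_i)$ with $b_i\ge0$. Cycle $K$ times through backward runs of masses $b_iR/K$. For a large constant $K$, the rescaled iterates stay in a compact subset of $\mathcal G$. They end at a point $\theta'=R\omega'+o(R)$.

Read forwards, we have an order $W$ that leads from $\theta'$ exactly to $\theta_*$. It consists of $O(1)$ runs. The preactivations on the example being run are always at least $-\log R-C$.

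**Step 5: $W$ magnifies small errors by at most $R^C$.** Writing $f=f_\theta(x_i)$, we have
$$DT_i=\big(\mathrm{Id}-\eta\sigma''(f)\nabla f\nabla f^\top\big)+\tau y_i\nabla^2f .$$
The first matrix is bounded, and has norm at most one unless $\eta\sigma''(f)A_{x_i}>2$. Call a step of $W$ *bad* if this inequality holds somewhere within distance one of its starting point.

The function $f$ is globally Lipschitz in $\theta$. By Lemma 1, the quantities $\tau$, $\sigma''(f)$, $A_{x_i}$ and $\sigma''(z_{ij})$ vary by bounded factors on unit balls. A bad step therefore has $|f|\le C$ and $A_{x_i}\ge c$. Every step increases the margin of its example by at least $c\tau A_{x_i}$, since each neuron's contribution to that margin increases. A bad step thus increases it by at least $c$. Hence each run contains $O(1)$ bad steps.

On the unit ball around the start of any other step,
$$\|DT_i\|\le1+C\sum_j\tau\sigma''(z_{ij}).$$
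If the step moves a preactivation from $z$ to $z'$, then
$$\tau\sigma''(z)=\frac{|z'-z|\,\sigma'(-z)}{2|a_j|}\le C\,|\sigma(-z')-\sigma(-z)| .$$
Preactivations on the example being run are monotone and at least $-\log R-C$. These terms therefore telescope to $O(\log R)$ over each run. The product of the Lipschitz bounds is at most $R^C$. By induction, an initial error $O(e^{-cR})$ stays $O(R^Ce^{-cR})$ along $W$.

**Step 6: assembly.** By Steps 1 to 3, some order leads from $\theta_0$ to
$$\theta'-\iota\Big(\sqrt R\sum_{i\in I}y_iu_i\Big)+E .$$
Up to $O(e^{-cR})$, the remaining displacement to $\theta'$ is $\iota(\sum_{i\in I}t_iy_iu_i)$, with $t_i=\sqrt R+O(1)>0$. Run each $i\in I$ with mass $t_i$. Both the overshoots and the tails are exponentially small, so we arrive within $O(e^{-cR})$ of $\theta'$. Applying $W$ brings us within $O(R^Ce^{-cR})$ of $\theta_*$.

All iterates have norm $O(R)$, so every step has mass at least $e^{-CR}$. The length of the order is therefore at most $e^{CR}$. Take $R$ to be a large multiple of $\log(1/\varepsilon)$. ∎

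Output weights drawn from a continuous distribution are almost surely distinct, and this is the only independence that steering requires. By rescaling, the theorem also holds for $\sigma(\beta z)/\beta$, which approximates ReLU uniformly as $\beta\to\infty$. It fails for ReLU itself, because a neuron that is inactive on all inputs never moves.

### 4.3 Global Optimization by Sampling Noise

**Theorem 2.** *Assume the Overlap Condition and distinct output weights. Let $\eta>0$ and the initialization be arbitrary, and draw the examples independently and uniformly.*

*(a) If $\inf L=0$, then $L(\theta_t)\to0$ with positive probability.*

*(b) Suppose each step is followed by projection onto the ball $\{|\theta|\le R\}$. For every nonempty open set $\mathcal O$ and all sufficiently large $R$, the expected time to enter $\mathcal O$ is at most $\exp(e^{CR})$, from every start in the ball.*

*(c) Suppose the projection radii $R_t$ are nondecreasing positive integers, with $R_t\to\infty$ and $R_t=o(\log\log t)$. Then the iterates are almost surely dense in parameter space. In particular,*
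$$\liminf_{t\to\infty}L(\theta_t)=\inf_\theta L(\theta)\quad\text{almost surely}.$$
*If some parameter classifies all examples correctly, SGD almost surely finds one.*

**Proof.** **(a)** Put $q=\log(1/L)$ and $V=|\theta|/q^2$. The network has bounded first and second derivatives in $\theta$. By Lemma 1, so does $q$. Each step has length $O(L)$ and mean $\eta L\nabla q$.

When $q$ is large, every margin is at least $q-C$. Since $\langle\theta,\nabla f\rangle=f+O(1)$, it follows that $g:=\langle\theta,\nabla q\rangle\ge\frac34q$. Using $|\nabla q|\ge g/|\theta|$, we obtain
$$\langle\nabla\log V,\nabla q\rangle=\frac g{|\theta|^2}-\frac{2|\nabla q|^2}{q}\le-\frac{3q}{8|\theta|^2}.$$

Let $\mathcal U=\{|\theta|>1,\ q>0,\ V<\delta\}$. On $\mathcal U$ we have $q\le C|\theta|\le C\delta q^2$. For small $\delta$, both $q$ and $|\theta|$ are therefore large, and a step can leave $\mathcal U$ only by making $V\ge\delta$. Since $L=e^{-q}$, Taylor's formula gives, on $\mathcal U$,
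$$\mathbb E[V_{t+1}\mid\theta_t]\le V_t\Big(1-\frac{cLq}{|\theta|^2}+CL^2\Big)\le V_t,$$
$$\mathbb E[L_{t+1}\mid\theta_t]\le L-\eta L^2|\nabla q|^2+CL^3\le L-\frac{cL^2}{q^2}.$$
By the first inequality and the maximal inequality for supermartingales, a trajectory starting in $\mathcal U\cap\{V<\delta/2\}$ stays in $\mathcal U$ with probability at least $1/2$. By the second, $\sum_tL_t^2/q_t^2<\infty$ almost surely on that event, so $L_t\to0$.

This open starting set is nonempty. Since $\inf L=0$, some $\theta$ has all margins above $\log2\sum_j|a_j|$. The ReLU network with the same weights then has positive margins. Hence $q(s\theta)\ge cs$ for large $s$, and $V(s\theta)\to0$. By Theorem 1, the set is reached with positive probability.

**(b)** We first show that, from anywhere in the ball, $e^{CR}$ projected steps on the positive example produce a state of the form (3). All estimates are uniform in the starting point. With $z_j=\langle w_j,u_+\rangle$, such a step is
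$$z_j\leftarrow\pi\,\big(z_j+2\tau a_j\sigma'(z_j)\big),$$
where $\pi\in(0,1]$ is the projection factor.

Inside the ball, $\tau\sigma'(z_j)\ge e^{-CR}$. So within $e^{CR}$ steps every $a_jz_j$ is positive, and it remains so. From then on the norm cannot decrease. Within $e^{CR}$ more steps, the iterates reach the sphere $|\theta|=R$ and stay on it.

Counting time from that moment, put $P_t=\prod_{s<t}\pi_s$ and $M_t=\sum_{s<t}\tau_sP_t/P_s$. Then
$$w_j(t)=P_tw_j(0)+a_jM_t\,\bar\sigma_j(t)\,u_+,\tag{4}$$
where $\bar\sigma_j(t)$ is a weighted average of past values of $\sigma'(z_j)$.

Positive neurons have $\bar\sigma_j\ge1/2$, so $M_t\le CR$. Since $M_t\ge P_t\sum_{s<t}\tau_s$, we have $P_t\le R^{-2}$ after $e^{CR}$ steps. Now $|\theta|=R$ forces $M_t\ge cR$. Hence $z_j\ge cR$ for all positive neurons from then on.

Restart the clock in (4). Positive neurons now have $\bar\sigma_j=1-O(e^{-cR})$. Before projection, each step raises $|\theta|^2$ by at least $c\tau R$, so $\pi\le1-c\tau/R$. For a negative neuron, the next value of $|z_j|$ is therefore at most
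$$(1-c\tau/R)\,|z_j|+C\tau e^{-|z_j|}.$$
This is a decrease of at least $\tau/R$ whenever $|z_j|\ge\log R$. After $e^{CR}$ further steps, $P_t\le R^{-2}$, and $|z_j|\le\log R+C$ for all negative neurons. Finally, $|\theta|=R$ gives $M_t=rR+o(R)$. This is (3).

Continue from (3) as in the proof of Theorem 1, with a target in $\mathcal O$. The projection is never active again. Indeed, for small $s$ the negative example has margin at most $-cR$ during the second run of Step 3. Each step of that run changes $|\theta|^2$ by $2\tau(y_if+O(1))<0$. All later iterates lie in $R\mathcal G$, or within distance one of the path of $W$, whose norm is at most $(1-c)R$.

Thus, from every start, an order of length at most $N=\lceil e^{CR}\rceil$ reaches $\mathcal O$. Each block of $N$ steps succeeds with conditional probability at least $n^{-N}$. The expected hitting time is at most $Nn^N$.

**(c)** Fix $\mathcal O$. For large $T$, the radius is constant on some subinterval of $[T,2T]$ of length $T^{1-o(1)}$. There $N=(\log T)^{o(1)}$, so $n^{-N}=T^{-o(1)}$. The probability of missing $\mathcal O$ during $[T,2T]$ is at most $\exp(-T^{1-o(1)})$. By the Borel–Cantelli lemma, $\mathcal O$ is visited infinitely often. Apply this to a countable base of open sets. ∎

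Part (c) applies to any continuous criterion, including the fitting error of [1]. It supplies the missing step for this model in the sense of the best iterate, with no condition on the number of parameters. The proof also covers mini-batches drawn with replacement, because a batch consisting of one repeated example has positive probability.

### 4.4 Training Both Layers

Now let $\theta=(a_j,w_j)_{j\le m}$, with all coordinates trained.

**Theorem 3.** *Assume the Overlap Condition. For every width, almost every $\theta_0$ and every nonempty open set $\mathcal O$, there is an $\eta_0>0$ such that, for each $0<\eta\le\eta_0$, some order leads from $\theta_0$ into $\mathcal O$.*

**Proof.** Put $X_i=y_i\nabla_\theta f_\theta(x_i)$. Call a vector field *admissible* if it is a combination of the $X_i$ with smooth nonnegative coefficients. It suffices to reach $\mathcal O$ along finitely many integral curves of admissible fields.

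Indeed, such a path solves $\dot\theta=\sum_ib_i(t)X_i$. Cut it into short intervals, and on each interval run example $i$ with mass $\int b_i$. This is Euler's method for a splitting scheme, with steps at most $\eta$. By Gronwall's inequality, the error tends to zero as first $\eta$ and then the mesh tend to zero.

**Step 1: the two ends.** Under the field of the positive example, each neuron obeys
$$\dot a=\sigma(z),\qquad \dot z=2a\sigma'(z),\qquad z=\langle w,u_+\rangle .$$
The quantity $a^2-\int_0^z\sigma/\sigma'$ is conserved, and $\sigma/\sigma'\ge1$. So $z$ is bounded below. It follows that $a\ge ct$, and then $z\ge ct^2$, for large $t$. Also, $a$ grows at most exponentially.

Hence $p_\pm=a\pm z/\sqrt2$ satisfy $\dot p_\pm=\pm\sqrt2\,p_\pm+O(e^{-ct^2})$. With $R=e^{\sqrt2t}$, we obtain
$$(a,w)=\alpha R\,(1,u_+/\sqrt2)+O(1),$$
where $\alpha>0$ because $p_+\to\infty$.

The number $\alpha$ is a Borel function of the initial neuron, and flowing for time $s$ multiplies it by $e^{\sqrt2s}$. Its level sets are null, since otherwise their images under the flow would be uncountably many disjoint sets of positive measure. So for almost every $\theta_0$, the numbers $\alpha_1,\dots,\alpha_m$ are distinct.

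The backward flow of the negative example obeys the same equations, with $u_-$ in place of $u_+$. Choose $\theta_*\in\mathcal O$ whose numbers $\alpha_j'$ are also distinct. It remains to join $R\omega+O(1)$ exactly to $R\omega'+O(1)$, where
$$\omega_j=\alpha_j(1,u_+/\sqrt2),\qquad \omega_j'=\alpha_j'(1,u_-/\sqrt2).$$

**Step 2: limit fields.** Rescale parameters by $1/R$, and let $\mathcal F$ be the set where all $w_j\in\mathcal C$. Put $B_\xi(a,w)=(\langle w,\xi\rangle,a\xi)$. On neuron $j$, the rescaled field $X_i$ equals
$$y_iB_{u_i}(a_j,w_j)+y_i\big(\sigma(-Rz_{ij})/R,\ -a_j\sigma'(-Rz_{ij})u_i\big).$$
The following fields on $\mathcal F$ are therefore locally uniform limits of admissible fields.

1. The field $B_\xi$, acting on all neurons, for any $\xi$.
2. Where $(i,j)$ is dominant and $a_j\ne0$, the field that moves only neuron $j$, with velocity $-\operatorname{sign}(a_j)(0,y_iu_i)$. It is the limit of $\frac{e^{Rz_{ij}}}{\gamma_i|a_j|}\sum_k\gamma_kX_k$.

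The $B_\xi$ generate the Lie algebra of the Lorentz group $SO^+(1,d+1)$, their brackets being the rotations of $w$. By Lemma 4, fields of the first kind realize any group element that is joined to the identity by a path keeping the state in $\mathcal F$.

**Step 3: the limit fields join $\omega$ to $\omega'$.** Rotate $u_\pm/\sqrt2$ to $e$ within $\mathcal C$. Both endpoints then have the form
$$\omega_l=(\alpha_l-\beta_l,\ (\alpha_l+\beta_l)e),\qquad \alpha_l>0,\quad\beta_l\ge0,$$
with $\beta=0$. The map $\exp(sB_e)$ sends $(\alpha_l,\beta_l)$ to $(e^s\alpha_l,e^{-s}\beta_l)$, and keeps such states in $\mathcal F$. Call $j$ *visible* if, for some $s$, it uniquely minimizes $e^s\alpha_l+e^{-s}\beta_l$.

A visible neuron can be translated by any small vector, with the others fixed. To see this, choose such an $s$ for which the transformed $a_j$ is nonzero. Apply $\exp(sB_e)$, and rotate $e$ slightly towards $(-x_i,0)$. This makes $(i,j)$ dominant. Follow the field of the second kind, and then undo the group element.

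The result is a translation of neuron $j$ in a direction arbitrarily close to $\pm\exp(-sB_e)(0,y_iu_i)$, with a sign independent of $i$. As $i$ varies, these latter vectors positively span a hyperplane. Two values of $s$ give two different hyperplanes. By the openness in Lemma 2, the available directions positively span $\mathbb R^{d+2}$. The same moves work at all nearby states.

Number the neurons by increasing $\alpha_j$, and raise $\beta_1,\beta_2,\dots$ slightly in turn. When its turn comes, neuron $j$ is visible for very negative $s$, and a small enough increase preserves the visibility of the earlier neurons. We reach a state in which all neurons are visible.

In the open quadrant, such states are exactly the chains of points $(\alpha_j,\beta_j)$ whose successive slopes are negative and strictly increasing. For a fixed ordering they form an open connected set. We can therefore move all neurons onto the hyperbola $\alpha\beta=1$.

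If all other neurons lie on this hyperbola, a neuron is visible at every unoccupied point with $0<\alpha\beta\le1$: choose $s$ with $e^s\alpha=e^{-s}\beta$. It can thus travel below the hyperbola to any unoccupied point on it. All arrangements of distinct points on the hyperbola are therefore connected. Every move is reversible, so a path of limit fields joins $\omega$ to $\omega'$ through a state where all neurons are visible.

**Step 4: exact arrival.** At that state, insert for each neuron a small closed loop of the translations above, with all durations positive (Lemma 2). The endpoint of the whole path has surjective derivative in these durations.

For finite $R$, the corresponding admissible flows depend continuously on the durations. By Gronwall's inequality they converge locally uniformly to the limit flows, also when started at $\omega+O(1/R)$. By Lemma 3(b), for large $R$ some choice of durations ends exactly at the required point $\omega'+O(1/R)$. ∎

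**Corollary 4.** *Fix any data set satisfying the Overlap Condition, a continuous function $g$ on the unit sphere, and $\varepsilon>0$. For all sufficiently large widths, almost every initialization and all sufficiently small $\eta$, some order of the data trains the network to satisfy $\sup_{|x|=1}|f_\theta(x)-g(x)|<\varepsilon$.*

**Proof.** Two-layer networks with a continuous nonpolynomial activation are dense among continuous functions on compact sets [16]. So the required parameters form a nonempty open set at all large widths, and Theorem 3 applies. ∎

The function $g$ may contradict every training label. For this model, an adversary who controls the order and number of repetitions of clean examples, as in the attacks of [10], can approximate any behaviour that the network can express.

## 5 Conclusion

For two-layer softplus networks with cross-entropy loss and distinct fixed output weights, the per-example gradients lead from anywhere to anywhere, provided the data are not weakly linearly separable. Sampling noise and a norm constraint then suffice to approach the global optimum at any width.

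The result has clear limits. Our hitting-time bound is doubly exponential in the radius, and the proofs use exponentially small gradients in exact arithmetic. Theorem 2(c) concerns the best iterate, since a dense trajectory does not converge. With both layers trained, we prove steering but no almost-sure statement. Deeper networks, multiclass losses and sampling without replacement remain open.
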